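# SHARP LIMITS OF GRAPH-SPECIFIC LABELS FOR LOCAL GRAPH-ENERGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many message-passing layers can be saved by knowing the graph in advance? We study Dirichlet energy minimization to relative gap $\varepsilon$, for all balanced sources, on a weighted graph with $n$ vertices. One explicit solver, using no precomputed information, comes within a factor $O(1+\log n/\log(1/\varepsilon))$ of the best depth achievable with arbitrary graph-specific labels. This holds on every graph, whatever its weights, degrees or condition number. The factor is optimal for all $\varepsilon\le1/\log n$, and optimal up to $\log\log n$ at constant accuracy. On some unweighted graphs, labels of $O(\log\log n)$ bits reduce the required depth from $\Omega(\log n/\log\log n)$ to two. The solver is analyzed against the two-orientation minimax value, which therefore determines the optimal depth up to a constant at polynomially small gap. At constant gap it does not. We construct graphs on which each pair of opposite sources can be handled in one round, although no algorithm of bounded depth handles all sources, even with unlimited labels.

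## 1 INTRODUCTION

Minimizing a sourced Dirichlet energy means solving a Laplacian system, and a message-passing algorithm must do so from local views. *Exact Locality Limits of Message Passing for Graph-Energy Optimization* (Anonymous, 2027) considers a source $b$ known up to sign. It shows that the best gap after $K$ rounds is a least-squares value $V_K(b)$. The algorithm attaining this value reads a precomputed answer from its vertex labels, and that paper notes that it is not a generic solver.

We ask what such labels are worth. Suppose that an algorithm designed for one weighted graph handles every source in $K$ rounds. How many rounds are needed by an algorithm that has never seen the graph? A companion question is whether the values $V_K(b)$ account for all the depth that a solver needs.

**Why this concerns positional encodings.** A positional encoding is a source-independent label computed from the whole graph. A bound that holds for arbitrary labels limits the depth that any encoding can save on this task, provided width is unrestricted.

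**Contributions and scope.** *(i) Every weighted graph.* A solver assembled from the optimal local responses to single-edge sources matches the labeled depth up to $O(1+\log n/\log(1/\varepsilon))$ (Theorem 3.2). *(ii) A matching lower bound.* For $\varepsilon\le1/\log n$, no generic algorithm improves this factor, even with nonlinear computation, identifiers and randomness (Theorem 3.3 and Corollary 3.4). *(iii) Beyond two orientations.* The labeled depth for all sources is not bounded by any function of the two-orientation depth and the accuracy (Theorem 3.5). On graphs excluding a fixed minor, the two depths agree up to a constant (Proposition A.1).

Earlier round bounds for Laplacian systems depend on a spectral gap (Golub & Varga, 1961; Rebeschini & Tatikonda, 2019), or are nearly optimal for the worst weights on a given topology under bandwidth limits (Anagnostides et al., 2023). Our benchmark is the best algorithm for the given weights. Result (iii) is a Laplacian counterpart of a theorem of Ozawa (2023) on general operators. Appendix B discusses these works and the origins of our tools.

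## 2 PROBLEM AND LOCAL MODEL

### 2.1 Sourced Dirichlet energy

Let $G=(V,E,w)$ be connected, with positive weights and $n\ge2$ vertices. Orient the edges and put $(\nabla x)_e=\sqrt{w_e}\,(x_u-x_v)$ for $e=(u,v)$. Then $L=\nabla^\top\nabla$ is the Laplacian, and we write $\|x\|_L=\|\nabla x\|_2$. A source $b$ is *balanced* if $\mathbf 1^\top b=0$. Its energy and energy gap are

$$F_b(x)=\tfrac12x^\top Lx-b^\top x,\qquad \operatorname{gap}_b(x)=\tfrac12\|x-L^\dagger b\|_L^2 .$$

Distances count hops, and $B(S,K)$ is the set of vertices within distance $K$ of $S$. Define

$$V_K(b)=\min\{\operatorname{gap}_b(z):\operatorname{supp}z\subseteq B(\operatorname{supp}b,K)\},\qquad
\delta_K=\sup_{b\ne0,\ \mathbf 1^\top b=0}\frac{V_K(b)}{\operatorname{gap}_b(0)}. \tag{1}$$

### 2.2 Labeled and generic algorithms

**Definition 2.1.** A *labeled* algorithm of depth $K$ is designed for one graph $G$. Each vertex $v$ outputs its own arbitrary function of $b|_{B(v,K)}$.

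A *generic* algorithm of depth $K$ applies one common rule at all vertices. The vertices carry distinct identifiers from $\{1,\dots,n\}$. The rule receives $n$ and the *view* of $v$: the source values on $B(v,K)$ and the edges meeting $B(v,K)$, with their weights and endpoint identifiers.

Both kinds may use private or shared randomness independent of $b$. Rules are measurable, and random outputs have finite means. An algorithm has *accuracy* $\varepsilon$ on $G$ if

$$\mathbb E\operatorname{gap}_b(x)\le\varepsilon\operatorname{gap}_b(0)$$

for every balanced $b$ and every assignment of identifiers.

Let $K^{\rm lab}_\varepsilon(G)$ be the least depth of a labeled algorithm with accuracy $\varepsilon$, and let $K^{\rm pair}_\varepsilon(G)=\min\{K:\delta_K\le\varepsilon\}$. By Theorem 3.3 of Anonymous (2027), $V_K(b)$ is the minimax expected gap of labeled depth-$K$ algorithms on the pair $\{b,-b\}$. Hence

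$$K^{\rm pair}_\varepsilon(G)\le K^{\rm lab}_\varepsilon(G). \tag{2}$$

**Definition 2.2 (Value of labels).** Let $\Lambda(n,\varepsilon)$ be the infimum of the numbers $s$ with the following property. For each $K\ge0$, some generic algorithm of depth at most $s(K+1)$ has accuracy $\varepsilon$ on all graphs with at most $n$ vertices and $K^{\rm lab}_\varepsilon\le K$.

## 3 GENERIC UPPER BOUND AND THE VALUE OF LABELS

### 3.1 Decay of the two-orientation value

The error of an optimal local response is itself the potential of a source, located just outside the source balls.

**Lemma 3.1 (Residual source).** *Let $z$ attain $V_K(b)$, and put $b'=b-Lz$. Then $b'$ is balanced and is supported at distance exactly $K+1$ from $\operatorname{supp}b$. Moreover,*

$$2V_K(b)=b'^\top L^\dagger b'=b^\top L^\dagger b', \tag{3}$$

*and $\delta_{K+K'+1}\le\delta_K\delta_{K'}$ for all $K,K'\ge0$.*

*Proof.* Write $S=\operatorname{supp}b$. Optimality of $z$ says that $b'$ vanishes on $B(S,K)$. Both $b$ and $Lz$ are balanced and vanish outside $B(S,K+1)$. Since $L^\dagger b-z$ equals $L^\dagger b'$ up to a constant, the first equality in (3) holds. The second follows from $z^\top b'=0$.

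Now let $z'$ attain $V_{K'}(b')$. The vector $z+z'$ is supported on $B(S,K+K'+1)$, and

$$\operatorname{gap}_b(z+z')=V_{K'}(b')\le\delta_{K'}V_K(b)\le\delta_{K'}\delta_K\operatorname{gap}_b(0).\qquad\square$$

### 3.2 A generic solver on every graph

For a general source, the set $B(\operatorname{supp}b,K)$ may be the whole graph, so the minimizer in (1) need not be locally computable. For a source on a single edge it is. These special minimizers are enough.

> **EDGESOLVE with radius $r$.**
>
> **Local responses.** For each edge $e=(u,v)$, let $b_e=\sqrt{w_e}\,(\mathbf 1_u-\mathbf 1_v)$ and $U_e=B(\{u,v\},r)$. Let $z_e$ minimize $F_{b_e}$ among vectors supported on $U_e$. If $U_e=V$, take the mean-zero minimizer.
>
> **Output.** $x=\sum_{e\in E}z_e\,(z_e^\top b)$.

The vector $z_e$ depends only on the edges meeting $U_e$, and its sign does not affect the output. If $y\in U_e$, then $U_e\subseteq B(y,2r+1)$. Thus EDGESOLVE is a deterministic generic algorithm of depth $2r+1$, and it is linear in $b$.

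**Theorem 3.2 (Generic upper bound).** *Put $\eta_r^2=2\sum_eV_r(b_e)$. EDGESOLVE has accuracy $(2\eta_r+\eta_r^2)^2$, and $\eta_r^2\le(n-1)\delta_r$. Consequently, for $0<\varepsilon\le1/2$ and any $K\ge K^{\rm pair}_\varepsilon(G)$, it attains accuracy $\varepsilon$ with depth less than*

$$2\left(1+\left\lceil\frac{\log(9n)}{\log(1/\varepsilon)}\right\rceil\right)(K+1). \tag{4}$$

*Proof.* The matrix $\Pi=\nabla L^\dagger\nabla^\top$ is the orthogonal projection onto the range of $\nabla$. It has rank $n-1$, and its column $e$ is $\nabla L^\dagger b_e$. Let $Z$ be the matrix with columns $\nabla z_e$. Then

$$\|Z-\Pi\|^2\le\|Z-\Pi\|_F^2=\eta_r^2\le\delta_r\|\Pi\|_F^2=(n-1)\delta_r .$$

For balanced $b$, put $g=\nabla L^\dagger b$. We have $b=\nabla^\top g$, $\Pi g=g$ and $\nabla x=ZZ^\top g$. Expanding $Z=\Pi+(Z-\Pi)$ gives

$$\|x-L^\dagger b\|_L=\|(ZZ^\top-\Pi)g\|_2\le\big(2\|Z-\Pi\|+\|Z-\Pi\|^2\big)\|L^\dagger b\|_L . \tag{5}$$

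This proves the first claim.

Let $t=1+\lceil\log(9n)/\log(1/\varepsilon)\rceil$ and $r+1=t(K+1)$. Lemma 3.1 gives $\delta_r\le\varepsilon^t$, so $\eta_r^2\le\varepsilon/9$. The accuracy is then at most $9\eta_r^2\le\varepsilon$. □

In particular, fix $\alpha>0$ and let $\varepsilon\le n^{-\alpha}$. On every weighted graph, the two-orientation depth, the labeled depth and the depth of EDGESOLVE, each increased by one, agree up to a factor depending only on $\alpha$.

### 3.3 A matching lower bound

**Theorem 3.3 (Labels can save the full factor).** *For every integer $R\ge1$ and $0<\varepsilon\le1/2$, there is an unweighted graph with $(R/\varepsilon)^{O(R)}$ vertices on which:*

1. *a linear algorithm of depth two, with labels of $O(\log(R/\varepsilon))$ bits, has accuracy $\varepsilon$;*
2. *no generic algorithm of depth $R$ has accuracy $1-\varepsilon$.*

The proof is in Appendix C.1. The graph is a long cycle of large layers, all weakly joined to a class of hubs. If each vertex is told its layer, the hubs can estimate the source on every layer and return the slowly varying part of the solution. Without labels, almost all layer vertices see the same tree and cannot locate themselves on the cycle.

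**Corollary 3.4 (Value of labels).** *There are absolute constants $c,C>0$ such that, for $n\ge6$ and $0<\varepsilon\le1/2$,*

$$c\left(1+\frac{\log n}{\log(1/\varepsilon)+\log\log n}\right)\le\Lambda(n,\varepsilon)\le C\left(1+\frac{\log n}{\log(1/\varepsilon)}\right).$$

*If also $\varepsilon\le1/\log n$, then*

$$\boxed{\Lambda(n,\varepsilon)=\Theta\!\left(1+\frac{\log n}{\log(1/\varepsilon)}\right).} \tag{6}$$

*Proof.* The upper bound follows from (2) and Theorem 3.2.

For the lower bound, take $R=\lfloor c'\log n/(\log(1/\varepsilon)+\log\log n)\rfloor$ with $c'$ small. If $R\ge1$, the graph of Theorem 3.3 has at most $n$ vertices, so $\Lambda\ge R/3$.

In all cases $\Lambda\ge1/2$. Indeed, opposite endpoint sources on the six-vertex path give $\delta_0\ge3/5$. Its labeled depth $K$ is therefore at least one, and a generic algorithm needs depth at least $K\ge(K+1)/2$. □

### 3.4 Two orientations do not always determine the depth

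Theorem 3.3 leaves open whether (2) can be reversed up to a constant once labels are allowed. It cannot.

**Theorem 3.5 (A barrier invisible to pairs).** *For every integer $R\ge1$ and $0<\varepsilon\le1/2$, there is an unweighted regular graph with $\log\log n=O(\log^2(R/\varepsilon))$ on which $\delta_1\le\varepsilon$, but no labeled algorithm of depth $R$ has accuracy $1-\varepsilon$.*

For fixed $\varepsilon$, this gives arbitrarily large graphs with

$$K^{\rm pair}_\varepsilon\le1,\qquad K^{\rm lab}_\varepsilon\ge\exp\!\big(\Omega(\sqrt{\log\log n})\big).$$

The proof (Appendix C.2) uses a graph in which, of any two nonadjacent sets, one is small. Sources on small sets barely excite the slow modes, so $\delta_1$ is small. However, the slow modes far outnumber the vertices of a radius-$R$ ball. On average over those modes, every local algorithm is forced to act like a polynomial of low degree.

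## 4 RELATION TO OPTIMIZATION AND GNN MODELS

### 4.1 Spectral baselines and computable depth bounds

Chebyshev semi-iteration needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds at condition number $\kappa$, and gathering the whole input needs at most the diameter. Both are labeled algorithms. By Theorem 3.2, EDGESOLVE matches them, and every locally preconditioned variant, up to the factor in (4). It needs no spectral information.

The quantity $\eta_r$ costs one least-squares solve per edge and bounds the optimum from both sides. No algorithm of depth $r$ has accuracy below $\eta_r^2/(n-1)$, while depth $2r+1$ gives accuracy $9\eta_r^2$ whenever $\eta_r\le1$.

### 4.2 Message-passing interpretation

A network with shared parameters, whose inputs are source values, degrees and independent random features, is a generic algorithm. The lower bound of Theorem 3.3 uses one fixed graph and one fixed source. It therefore applies even to a network trained on that instance. At constant accuracy, adding a positional feature of $O(\log\log n)$ bits lowers the necessary depth from $\Omega(\log n/\log\log n)$ to two. Theorem 3.2 shows that no feature saves more than a logarithmic factor.

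## 5 LIMITATIONS

At constant accuracy, Corollary 3.4 leaves a factor $\log\log n$ open. Theorem 3.5 shows that the ratio of labeled depth to two-orientation depth is unbounded, but does not determine its growth. Our benchmark is the worst relative gap over all sources, and we do not claim that a generic solver matches $V_K(b)$ for each individual $b$. Messages and local computation are unrestricted, and both hard families have growing degrees. We report no experiments and make no claim about training.

## 6 CONCLUSION

For relative gap at most $1/\log n$, advance knowledge of the graph is worth a factor $\Theta(1+\log n/\log(1/\varepsilon))$ in depth in the worst case. The optimal local responses to single edges give a generic solver that attains this factor. Two opposite sources determine the required depth up to a constant at polynomially small gap, but can miss an unbounded factor at constant gap.

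## A A TIGHT EXTENSION: EXCLUDED MINORS

**Proposition A.1.** *If $G$ excludes a fixed minor $H$, then $K^{\rm lab}_\varepsilon\le C_H(K^{\rm pair}_\varepsilon+1)$ for all positive weights and all $0<\varepsilon\le1/2$.*

*Proof.* We use the following theorem of Distel (2023) and Liu (2023). For every $s\ge1$, the vertices of an $H$-minor-free graph can be partitioned into clusters of diameter at most $c_Hs$, measured in $G$. The clusters can be colored with three colors so that distinct clusters of one color are more than $s$ apart.

Take $s=2r+3$. If the tail of $e$ lies in cluster $C$, use $U_e=B(C,r+1)$ in EDGESOLVE. The resulting labeled algorithm has depth $O_H(r+1)$.

Within one color, the sets $B(C,r+1)$ are disjoint and nonadjacent. Let $f\in\mathbb R^E$ be supported on the edges whose tails have that color, and put $b=\nabla^\top f$. Minimization of $F_b$ over the union of these sets splits into independent problems, and is solved by $\sum_ef_ez_e$. The union contains $B(\operatorname{supp}b,r)$, so

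$$\|(Z-\Pi)f\|_2\le\sqrt{\delta_r}\,\|\Pi f\|_2\le\sqrt{\delta_r}\,\|f\|_2 .$$

Summing over colors gives $\|Z-\Pi\|\le\sqrt{3\delta_r}$. Choose $r+1=6(K^{\rm pair}_\varepsilon+1)$. By Lemma 3.1 and (5), the accuracy is at most $27\varepsilon^6\le\varepsilon$. □

## B RELATED WORK

**Local Laplacian solving.** The value $V_K$ and its minimax interpretation are due to Anonymous (2027). Rebeschini & Tatikonda (2019) obtain locality of network flows from spectral bounds. Ravi (2026) gives a hop lower bound from the reach of the exact sensitivities, and upper bounds from deflated condition numbers. Anagnostides et al. (2023) reach optimality within $n^{o(1)}$ for a known topology with bounded messages. We know of no earlier tight comparison between generic and graph-specific depth for Laplacian systems.

The projection $\Pi$ and its trace are standard (Spielman & Srivastava, 2011). Truncating elementary responses to patches, and offsetting the loss by exponential decay, is a familiar idea in multiscale finite elements (Målqvist & Peterseim, 2014). Here the decay is deduced from the existence of any accurate local algorithm.

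**Preprocessing.** Foerster et al. (2019) study the power of preprocessing for combinatorial local problems. The comparison of views in Appendix C.1 follows the covering method of Angluin (1980).

**Quasi-local operators.** An operator is quasi-local if its blocks between distant sets have small norm. On bounded-geometry spaces with property A, such operators are approximable by operators of finite range (Špakula & Zhang, 2020). On expanders they need not be (Ozawa, 2023). Proposition A.1 and Theorem 3.5 are analogues for $L^\dagger$ in the energy norm.

We borrow Ozawa's idea of combining expansion with a delocalized subspace of high dimension. His operators are chosen freely on a given space, whereas ours must invert the Laplacian that defines the metric. We obtain the subspace from the short-code graph and its hypercontractive analysis (Barak et al., 2015), sparsified as in Alon & Roichman (1994). The Gaussian linearization is from team decision theory (Radner, 1962; Gattami et al., 2012). The final polynomial argument is of the kind used by Nisan & Szegedy (1994).

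## C DETAILED PROOFS

### C.1 Proof of Theorem 3.3

**The graph.** Let $\ell$ be the least even integer with $\ell\ge32(R+2)/\varepsilon$, and set

$$d=\ell^{12},\qquad D=\ell^{15},\qquad N=(\ell D)^{2R+3}.$$

For each $i\in\mathbb Z_\ell$, take a layer $C_i$ consisting of $D$ blocks of $N$ vertices. Take also a hub class $C_*$ consisting of $d$ such blocks. Call the $2\ell$ pairs $\{C_i,C_{i+1}\}$ and $\{C_i,C_*\}$ *linked*. For every linked pair, join each block of one class to each block of the other by an independent uniform perfect matching.

The graph is simple. Layer vertices have degree $2D+d$, and hubs have degree $\ell D$. Its order is $n\le2\ell^{32(R+2)}\le2\ell^\ell$. Edges between layers are called *rim edges*.

**Expansion.** Let $u_\alpha$ be the unit-norm indicator of $C_\alpha$, and let $\mathcal U$ be the span of these vectors. For linked classes with $a$ and $a'$ blocks, let $M_{\alpha\beta}$ be their biadjacency matrix divided by $\sqrt{aa'}$, extended by zeros. Biregularity gives

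$$M_{\alpha\beta}=u_\alpha u_\beta^\top+X_{\alpha\beta},$$

where $X_{\alpha\beta}$ and its transpose annihilate $\mathcal U$.

The matrix $X_{\alpha\beta}$ is a sum of independent centered matrices $Y_j$, one per matching. Each has the single nonzero block $(P-\mathbf 1\mathbf 1^\top/N)/\sqrt{aa'}$, with $P$ a permutation matrix. Hence $\|Y_j\|$, $\|\sum\mathbb EY_jY_j^\top\|$ and $\|\sum\mathbb EY_j^\top Y_j\|$ are all at most $1/d$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$\Pr[\|X_{\alpha\beta}\|\ge t]\le n\exp\left(-\frac{dt^2/2}{1+t/3}\right).$$

Since $2\ell ne^{-\ell^2/3}<1/4$, with probability above $3/4$ all linked pairs satisfy

$$\|X_{\alpha\beta}\|\le\ell^{-5}. \tag{7}$$

**Tree-like views.** Call $v$ *tree-like* if the edges meeting $B(v,R)$ form a tree. Expose these edges in breadth-first order. Fewer than $Q=2(\ell D)^{R+1}$ vertices, and fewer than $Q$ edges, are exposed. Each new edge ends at a previously seen vertex with probability at most $Q/(N-Q)$. Thus $v$ fails to be tree-like with probability at most $8/(\ell D)$.

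By Markov's inequality, with probability above $3/4$ at most a $1/\ell$ fraction of rim edges have an endpoint that is not tree-like. Fix a graph with this property and (7).

**The labeled algorithm.** Let $\mathrm{Deg}$ be the degree matrix and $\mathcal L=\mathrm{Deg}^{-1/2}L\,\mathrm{Deg}^{-1/2}$. This matrix preserves $\mathcal U$ and $\mathcal U^\perp$. The matrix $I-\mathcal L$ is a combination of the $2\ell$ matrices $M_{\alpha\beta}+M_{\beta\alpha}$ with coefficients in $[0,1]$. So $\|\mathcal L-I\|\le2\ell^{-4}$ on $\mathcal U^\perp$.

On $\mathcal U$, Fourier analysis on the cycle gives the eigenvalues $0$, $1+d/(2D+d)$, and

$$\frac{4D\sin^2(\pi j/\ell)+d}{2D+d}\ge\frac5{\ell^2},\qquad1\le j<\ell .$$

The graph is therefore connected, and the numbers $h_{\alpha\beta}=u_\alpha^\top(\mathcal L^\dagger-I)u_\beta$ satisfy $|h_{\alpha\beta}|\le\ell^2/5$. Define

$$E_{ij}=M_{i*}M_{*j},\quad E_{i*}=M_{i*},\quad E_{*j}=M_{*j},\quad E_{**}=M_{*0}M_{0*},\qquad T=I+\sum_{\alpha,\beta}h_{\alpha\beta}E_{\alpha\beta}.$$

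The output $x=\mathrm{Deg}^{-1/2}T\,\mathrm{Deg}^{-1/2}b$ is computable in two rounds when each vertex is labeled by its class.

Each $E_{\alpha\beta}$ equals $u_\alpha u_\beta^\top$ plus a matrix of norm at most $\ell^{-5}$ that acts only on $\mathcal U^\perp$. Hence $T=\mathcal L^\dagger$ on $\mathcal U$. On $\mathcal U^\perp$ we have $\|T-I\|\le(\ell+1)^2\ell^{-3}/5\le1/(4\ell)$, and so

$$\|\mathcal L^{1/2}T\mathcal L^{1/2}-I\|\le\frac1{2\ell}+\frac2{\ell^4}\le\frac1\ell\quad\text{on }\mathcal U^\perp .$$

Write $b=\mathrm{Deg}^{1/2}\mathcal L^{1/2}y$ with $y\perp\ker\mathcal L$. The relative gap is $\|\mathcal L^{1/2}T\mathcal L^{1/2}y-y\|^2/\|y\|^2\le\ell^{-2}\le\varepsilon$. This proves part 1.

**Indistinguishable vertices.** Let $b=1$ on $C_0$, $b=-1$ on $C_{\ell/2}$, and $b=0$ elsewhere. Define colors by $c_0(v)=b_v$, and let $c_{t+1}(v)$ consist of $c_t(v)$ and the multiset of the neighbors' colors $c_t$. By induction, $c_t$ is constant on each class, and takes one common value on all layers at cyclic distance more than $t$ from $\{0,\ell/2\}$.

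Two tree-like vertices with the same color $c_{R+1}$ have isomorphic views, apart from identifiers. To see this, match their neighbors according to $c_R$ and continue down the trees. Whenever two matched vertices agree in $c_t$, their parents agree in $c_{t-1}$, so their children can be matched according to $c_{t-1}$.

Call a rim edge *blind* if both endpoints are tree-like and lie in layers at cyclic distance more than $R+1$ from $\{0,\ell/2\}$. The fraction of rim edges that are not blind is at most $4(R+2)/\ell+1/\ell\le\varepsilon/4$.

Run any generic depth-$R$ algorithm with uniformly random identifiers. The outputs at the two ends of a blind edge $e=(u,v)$ have the same distribution, so $\mathbb E(x_u-x_v)=0$. With $g=\nabla L^\dagger b$, it follows that

$$2\,\mathbb E\operatorname{gap}_b(x)\ge\sum_{e\text{ blind}}g_e^2. \tag{8}$$

**Energy on blind edges.** Let $L_\circ$ be the Laplacian of the $\ell$-cycle, and put $q=\mathbf 1_0-\mathbf 1_{\ell/2}$. The optimal potential is zero on the hubs and equals $\phi_i$ on $C_i$, where $\phi=(DL_\circ+dI)^{-1}q$.

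Compare $\phi$ with $\psi=(DL_\circ)^\dagger q$, whose drops all have the same magnitude. The least positive eigenvalue of $L_\circ$ is at least $16/\ell^2$, so

$$\|\phi-\psi\|_{L_\circ}\le\frac{d\ell^2}{16D}\|\psi\|_{L_\circ}=\frac1{16\ell}\|\psi\|_{L_\circ}.$$

There are $D^2N$ edges between consecutive layers. Put $\mathcal E=D^2N\|\psi\|_{L_\circ}^2$. Then

$$2\operatorname{gap}_b(0)=DN\,q^\top\phi\le DN\,q^\top\psi=\mathcal E .$$

By the triangle inequality,

$$\sum_{e\text{ blind}}g_e^2\ge\left(\sqrt{1-\varepsilon/4}-\frac1{16\ell}\right)^2\mathcal E>(1-\varepsilon)\mathcal E .$$

By (8), some assignment of identifiers has expected relative gap above $1-\varepsilon$. □

### C.2 Proof of Theorem 3.5

**Step 1: the code and its characters.** Let $\Gamma$ be the additive group of polynomial functions $\mathbb F_2^s\to\mathbb F_2$ of degree at most $r$. Its characters have the form

$$\chi(x)=(-1)^{\sum_{p\in Y}x(p)},\qquad Y\subseteq\mathbb F_2^s .$$

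Let $|\chi|$ be the least size of a set $Y$ representing $\chi$. The dual code consists of the polynomials of degree at most $s-r-1$ and has minimum distance $2^{r+1}$. In particular, the values of a uniform $x\in\Gamma$ are $(2^{r+1}-1)$-wise independent uniform bits.

Theorem 1 of Bhattacharyya et al. (2010) provides an absolute constant $\epsilon_1>0$, which we may take to be at most $1/4$, with the following property. If a Boolean function has relative distance $\delta$ from the polynomials of degree at most $d$, then its sum over a uniform affine subspace of dimension $d+1$ is odd with probability at least $\min\{2^d\delta,\epsilon_1\}$.

Apply this to $\mathbf 1_Y$ with $d=s-r-1$. For a uniform affine subspace $H$ of codimension $r$, we have $\mathbf 1_H\in\Gamma$ and

$$\min\{2^{-r-1}|\chi|,\epsilon_1\}\le\Pr[\chi(\mathbf 1_H)=-1]\le\tfrac23. \tag{9}$$

For the upper bound, choose a uniform affine subspace of codimension $r-1$, and on it two uniform affine functions $f_1,f_2$ with independent linear parts. Each of the sets $\{f_1=1\}$, $\{f_2=1\}$ and $\{f_1+f_2=1\}$ is distributed as $H$. Their indicators sum to zero, so $\chi$ cannot equal $-1$ on all three.

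**Step 2: the graph.** Let $\lambda$ be the largest power of two not exceeding $c_0\varepsilon/R^2$. Here $c_0$ is an absolute constant, small enough for the inequalities below. Put

$$J=\lambda^{-2},\qquad r=\lceil\log_2(J/\epsilon_1)\rceil,\qquad s=J^2,\qquad k=2^s,\qquad\theta=\lambda^89^{-J}.$$

Write $n=|\Gamma|=2^h$. Then $s\le h\le(s+1)^r$, which gives the stated bound on $\log\log n$.

A *noise element* is the sum of $\tau=\lambda2^{r-1}$ independent indicators $\mathbf 1_H$. By (9), its character means $\nu(\chi)$ satisfy

$$|\nu(\chi)|\le\big(1-2^{-r}\min\{|\chi|,J\}\big)^\tau\le e^{-\lambda\min\{|\chi|,J\}/2}. \tag{10}$$

Draw independently $m_0=\lceil2(h+4)/\theta^2\rceil$ uniform elements of $\Gamma$ and $m_1=m_0/\lambda^2$ noise elements. Call them $g_1,\dots,g_m$, and let $G$ be the Cayley graph with these generators. Put $M=(m+1)^{R+1}$. Since $\log m=O(J)$ and $R\le J^{1/4}$, we have $M\le k^{1/8}$.

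We require two properties of the sample.

*(a) For every character, its average over each of the two samples is within $\theta$ of its expectation.* By Hoeffding's inequality, this fails with probability at most $4\cdot2^he^{-(h+4)}<1/8$.

For the second property, let $\beta(x)=\mathbb E_p(-1)^{x(p)}$ with $p$ uniform in $\mathbb F_2^s$, and put $\rho=(1-2^{1-r})^\tau\in[1-\lambda,e^{-\lambda}]$. For $I\subseteq\{1,\dots,m\}$, write $g_I=\sum_{i\in I}g_i$. Let $t_I=\rho^{|I|}$ if $I$ indexes only noise elements, and $t_I=0$ otherwise.

*(b) For all $|I|\le R+1$, we have $|\beta(g_I)-t_I|\le k^{-1/4}$.* Indeed, $\beta(g_I)$ has mean $t_I$ and variance at most $1/k$. If $I$ includes a uniform element, this follows from pairwise independence. Otherwise, for $p\ne p'$ we have $\Pr[p,p'\in H]\le4^{-r}$, and hence

$$0\le\mathbb E(-1)^{\mathbf 1_H(p)+\mathbf 1_H(p')}\le(1-2^{1-r})^2 .$$

This gives $\mathbb E\beta(g_I)^2\le t_I^2+1/k$. By Chebyshev's inequality, (b) fails with probability at most $Mk^{-1/2}<1/8$.

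Fix a sample satisfying both properties. Applied to $|I|=1,2$, property (b) shows that the generators are nonzero and distinct. Thus $G$ is simple and $m$-regular.

Write $L=m\mathcal L$ and $\mathcal L=I-A$. The eigenvalues of $A$ are $a(\chi)=m^{-1}\sum_i\chi(g_i)$. Property (a) gives $|a(\chi)-\nu(\chi)|\le3\lambda^2$. With (10), this yields

$$1-a(\chi)\ge\lambda/3\quad(\chi\ne1),\qquad|a(\chi)|\le4\lambda^2\quad(|\chi|>J). \tag{11}$$

In particular, $G$ is connected.

**Step 3: every pair is easy.** Let $b,b'$ be balanced, with supports $S,S'$ at distance at least two. Let $A_0$ be the averaging operator of the uniform generators. By (a),

$$0=\mathbf 1_S^\top A_0\mathbf 1_{S'}\ge|S||S'|/n-\theta\sqrt{|S||S'|}.$$

So one of the supports has size at most $\theta n$. By symmetry, assume it is $S$.

Let $f$ be the projection of $b$ onto the characters with $|\chi|\le J$. It is a polynomial of degree at most $J$ in the signs $(-1)^{x(p)}$. Bonami's lemma states that $\|f\|_4\le3^{J/2}\|f\|_2$ for such a polynomial in independent uniform signs (O'Donnell, 2014, Chapter 9). It applies here because our signs are $4J$-wise independent. With norms taken under the uniform measure, Hölder's inequality gives

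$$\|f\|_2^2=\langle b,f\rangle\le\theta^{1/4}\|b\|_2\|f\|_4\le\lambda^2\|b\|_2\|f\|_2 .$$

Together with (11), this shows $\|Ab\|_2\le5\lambda^2\|b\|_2$.

Return to Euclidean norms. We have $b^\top b'=0$ and $\mathcal L^\dagger b'=b'+A\mathcal L^\dagger b'$. Also $\|\mathcal L^\dagger\|\le3/\lambda$ and $\|\mathcal L\|\le2$. Therefore

$$|b^\top\mathcal L^\dagger b'|\le15\lambda\|b\|_2\|b'\|_2\le30\lambda\sqrt{b^\top\mathcal L^\dagger b}\,\sqrt{b'^\top\mathcal L^\dagger b'} .$$

Apply this to any source and its residual at $K=1$. Equation (3) gives $\delta_1\le900\lambda^2\le\varepsilon$.

**Step 4: reduction to a convolution.** Suppose that a labeled depth-$R$ algorithm has accuracy $1-\varepsilon$. By convexity we may replace its outputs by their means, so assume it is deterministic.

Its outputs grow at most linearly in $b$. To check this, fix $v$. Since $|B(v,2R+1)|\le M^2<n$, there is a vertex $u$ at distance $2R+2$ from $v$. Let $y$ be the midpoint of a shortest path between them. Let $\tilde b$ agree with $b$ on $B(v,R)$, carry the balancing mass at $y$, and vanish elsewhere. Then $x_v(b)=x_v(\tilde b)$ and $x_u(\tilde b)=x_u(0)$. The accuracy guarantee bounds the difference of these outputs by $C_G\|b\|_2$, for a constant $C_G$ depending on the graph.

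Put $\mu_\chi=1-a(\chi)$. Given a probability vector $\pi$ on the nontrivial characters, consider the source

$$b=\sum_{\chi\ne1}\sqrt{m\mu_\chi\pi_\chi/n}\;\gamma_\chi\,\chi,$$

where the $\gamma_\chi$ are independent standard Gaussians. Its law is translation invariant, and $\mathbb E\,b^\top L^\dagger b=1$.

Project each square-integrable output $x_v$ orthogonally onto the span of the $\gamma_\chi$. A Gaussian linear form orthogonal to all coordinates of $b|_{B(v,R)}$ is independent of $x_v$. The projection is therefore linear in $b|_{B(v,R)}$. It fixes $L^\dagger b$, so it does not increase the mean squared error on any edge.

Average the resulting linear algorithm over translations. By convexity, we obtain a convolution $x=m^{-1}c*b$, with $c$ supported on $B(0,R)$, such that

$$\sum_{\chi\ne1}\pi_\chi\big(1-\mu_\chi\hat c(\chi)\big)^2\le1-\varepsilon,\qquad\hat c(\chi)=\sum_xc(x)\chi(x).$$

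The left side is convex in $c$ and linear in $\pi$, which ranges over a compact simplex. By the minimax theorem, and since $\sqrt{1-\varepsilon}<1-\varepsilon/3$, a single such $c$ satisfies

$$|1-\mu_\chi\hat c(\chi)|\le1-\varepsilon/3\qquad\text{for all }\chi\ne1. \tag{12}$$

By (11), $|\hat c(\chi)|\le6/\lambda$ for $\chi\ne1$. Also $\hat c(1)^2\le M\|c\|_2^2$ and $M\le n/2$. Parseval's identity then gives $\|c\|_2\le9/\lambda$, so $\|c\|_1\le9\sqrt M/\lambda$.

**Step 5: reduction to a polynomial.** Write each $x\in B(0,R)$ as $g_{I(x)}$ with $|I(x)|\le R$. Define

$$P(t)=\sum c(x)\,t^{|I(x)|},$$

where the sum runs over those $x$ for which $I(x)$ indexes only noise elements. Then $\deg P\le R$.

Fix $1\le j\le J$. Draw independent uniform points $p_1,\dots,p_j$, and let $\chi(x)=(-1)^{x(p_1)+\dots+x(p_j)}$. Then $\mathbb E\chi(x)=\beta(x)^j$. Distinct points define distinct characters, so $\Pr[\chi=1]\le1/k$. Property (b) gives

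$$|\mathbb E\hat c(\chi)-P(\rho^j)|\le Jk^{-1/4}\|c\|_1\le\lambda .$$

Let $a_1(\chi)$ be the average of $\chi$ over the noise generators. Expanding the square and using (b) for $|I|\le2$,

$$\mathbb E\big(a_1(\chi)-\rho^j\big)^2\le1/m_1+3Jk^{-1/4}\le\lambda^4 .$$

Since $|a-a_1|\le2\lambda^2$, it follows that $\mathbb E|\mu_\chi-(1-\rho^j)|\le3\lambda^2$.

Set $Q(t)=1-(1-t)P(t)$. Combining these estimates with (12), and treating the event $\chi=1$ separately, gives

$$|Q(\rho^j)|\le\lambda+\Big(1-\frac\varepsilon3\Big)+3\lambda^2\cdot\frac6\lambda+\frac{1+\|c\|_1}{k}\le1-\frac\varepsilon4 .$$

Because $1-\rho\le\lambda$ and $\rho^J\le\lambda$, every point of $[0,1]$ lies within $\lambda$ of some $\rho^j$ with $1\le j\le J$. Let $q=\max_{[0,1]}|Q|$, so that $q\ge Q(1)=1$. Markov's polynomial inequality gives $|Q'|\le2(R+1)^2q\le8R^2q$ on $[0,1]$. Hence

$$q\le1-\frac\varepsilon4+8R^2\lambda q\le1-\frac\varepsilon4+8c_0\varepsilon q .$$

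For $c_0<1/32$, this contradicts $q\ge1$. □
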